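# The Utility-Delay Exponents of Finite Networks Under Controlled Markov Dynamics Are Exactly $\{1,2\}\cup[3,7/2]\cup[4,\infty)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which power laws can be the optimal utility-delay tradeoff of a stochastic network whose Markov state responds to the controller's actions. Our networks have finitely many states and actions, integer packet counts, communicating dynamics and slack stability constraints. Let $Q^*(V)$ be the least average backlog with which a causal policy that knows the statistics can come within $1/V$ of the optimal cost. We prove that some network has $Q^*(V)=\Theta(V^{1/\alpha})$ if and only if $\alpha\in\{1,2\}\cup[3,7/2]\cup[4,\infty)$.

The proof uses linear programming to assign an index $k\in\{1,\dots,2r,\infty\}$ to each network with $r$ queues. For finite $k$, $Q^*(V)$ is $O(V^{1/k})$ and $\Omega(V^{1/\kappa})$, where $\kappa=2(3/2)^{k-1}-1$. With finite buffers and a fixed price per lost packet, the least buffer size is exactly $\Theta(V^{1/k})$. For infinite $k$, both quantities are $O(\log V)$.

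**Index Terms:** Queueing, Markov decision processes, Lyapunov analysis, utility-delay tradeoff

## I. Introduction

This paper finds all power laws that arise as the optimal utility-delay tradeoff in the following problem. A controller runs a slotted network with $r$ queues. In each slot it sees a network state and takes an action. The action has a cost and moves packets. It also influences the next state, as happens when a server changes mode or a link is reconfigured. The controller must keep its time average cost within $1/V$ of the optimum. We ask for the least average backlog $Q^*(V)$ with which this can be done.

Much is known when actions do not influence the state. Max-Weight gives backlog $O(V)$ for i.i.d. states [2]. Huang and Neely [1] extended this guarantee to Markov states by combining duality with a drift taken over return times. Berry and Gallager [3] proved an $\Omega(\sqrt V)$ bound for a fading link. Under conditions on the problem, the algorithms of [4], [5] obtain square-root or logarithmic backlog up to logarithmic factors, and [6] treats finite buffers. For one queue with controlled rates, the optimal orders $V$, $\sqrt V$ and $\log V$ are established in [7], [8].

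When actions do influence the state, a frame-based Max-Weight algorithm gives backlog $O(V)$ in systems with forced renewals [9]. A fixed switching cost can produce a square-root law, as is familiar from impulse control [10]. These results leave open when the order $V$ can be improved, and whether any other powers occur.

We answer both questions for finite communicating networks with integer packet counts and slack stability constraints. The law $Q^*(V)=\Theta(V^{1/\alpha})$ occurs exactly for

$$\alpha\in\{1,2\}\cup[3,7/2]\cup[4,\infty).$$

Thus the two familiar powers are isolated, and beyond them lies a continuum with one further gap. The gaps come from an integer index $k$, for which we prove $k\le\alpha\le 2(3/2)^{k-1}-1$. The index also gives the exact order $V^{1/k}$ of the least *buffer size* when lost packets carry a price. Average backlog and buffer size can therefore obey different power laws.

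The index is modeled on work in program analysis. Repeated removal of transitions that lie on no zero-sum collection of cycles goes back to Kosaraju and Sullivan [11]. Zuleger [12] used such a refinement, with linear ranking functions, to classify termination times of vector addition systems. Ajdarów [13] treated the probabilistic case up to factors $n^{\pm\epsilon}$, using a vector space of directions in which noise can be undone. We borrow these ideas. Those papers study termination from large initial counters. We need long-run expectations up to constant factors, and a lower bound that assumes only a first moment of the backlog. Our continuum of examples uses the harmonic function of reflected Brownian motion in a wedge [14], applied to a random walk in the manner of [15].

The results have limits. Our policies use the transition law, and our constants depend on the network. Unlike [1], we do not allow infinite state or action sets. For a given network with random dynamics and $3\le k<\infty$, we confine the backlog exponent to an interval, but we do not compute it or prove that it exists. For $k=\infty$ we prove only an upper bound.

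Sections II and III give the notation and the model. Section IV defines the index. Section V states the main theorems and proves the bounds that hold for all networks. Section VI constructs a network for each exponent.

## II. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for entrywise order. The $j$th unit vector is $\mathbf 1_j$, and $\mathbf 1$ is the all-ones vector. The bracket $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise. The letters $K,c$ denote positive constants that depend only on the network and may change between uses. We write $x\lesssim y$ for $x\le Ky$, and $x\asymp y$ when both $x\lesssim y$ and $y\lesssim x$.

We fix two smooth functions. The cutoff $\chi$, on a Euclidean space, takes values in $[0,1]$, equals $1$ on the unit ball, and vanishes outside the ball of radius $2$. The ramp $\sigma:\mathbb R\to\mathbb R_+$ is nonincreasing, has $\sigma'=-1$ on $[-1,1]$, is constant on $(-\infty,-2]$, and vanishes on $[2,\infty)$.

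## III. System Model

### A. Network State

The state $S(t)$ lies in a finite set $\mathcal S$. After seeing it, the controller picks an action $x(t)$ from a finite set $\mathcal X^{(S(t))}$. A policy may use the whole past and may randomize. We assume that the network is *communicating*: from any state, some policy reaches any other state with positive probability.

### B. The Cost, Traffic, and Service

The action costs $f(S(t),x(t))$. The next state, the traffic vector $A(t)$ and the service vector $\mu(t)$ are then drawn from a joint law that depends only on $(S(t),x(t))$. All entries of $A(t)$ and $\mu(t)$ lie in $\{0,\dots,\delta\}$, where $\delta\ge1$. We put $B=\sqrt r\,\delta$.

The network is *deterministic* if each of these laws is a point mass. It is *exogenous* if, as in [1], the law of the next state ignores the action, while $A(t)$ and $\mu(t)$ are functions of the state and action.

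The network has *slackness* if some probability distribution $z$ on state-action pairs, whose state marginal is preserved by one transition, satisfies

$$\sum_{s,x}z(s,x)\,\mathbb E\{A-\mu\mid s,x\}\preceq-\eta\mathbf 1\quad\text{for some }\eta>0.\tag{1}$$

### C. Queueing, Average Cost, and the Stochastic Problem

The queues start empty and have a common buffer size $b$, an integer or $\infty$:

$$q_j(t+1)=\min\big\{b,\ \max[q_j(t)-\mu_j(t),0]+A_j(t)\big\}.\tag{2}$$

Each packet lost to overflow adds a fixed price $M>0$ to the cost. The average cost and the average backlog are the upper limits of the expected time averages of the cost and of $\sum_jq_j(t)$.

Let $f^*$ be the value of the linear program (3) below. We study two quantities:

- $Q^*(V)$ is the infimum of the average backlog over policies with average cost at most $f^*+1/V$, when $b=\infty$. No packets are lost. This is the criterion of [1].
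- $b^*(V)$ is the least finite $b$ for which some policy has average cost, including losses, at most $f^*+1/V$.

Whenever we discuss $Q^*$, we assume slackness and take $M>2\max|f|/\eta$ in (3). The proofs show that $f^*$ is then the infimum of the average cost over policies with finite average backlog.

## IV. The Deterministic Problem and the Index

### A. Moves and Duality

A *real move* is a state-action pair. It takes one slot, has cost $f$, and has increment $\Delta=A-\mu$. At each state and for each queue $j$ we add two *auxiliary moves*, which take no time and keep the state:

- a *fill*, with increment $\mathbf 1_j$ and cost $0$;
- a *drop*, with increment $-\mathbf 1_j$ and cost $M$.

By (2), a slot consists of one real move, then at most $r\delta$ fills for unused service, then at most $r\delta$ drops. We call the backlog vector, updated after each move, the *position*.

Let $\mathcal M$ be the set of all moves. Move $e$ has starting state $s_e$, cost $c_e$, duration $\tau_e\in\{0,1\}$, and random outcome $(S',\Delta)$. For a function $F$ of state and position, define

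$$D_eF(q)=\mathbb E_e\{F(S',q+\Delta)\}-F(s_e,q).$$

A *circulation* is a vector $z\in\mathbb R_+^{\mathcal M}$ with $\sum_ez_e\mathbb P_e(S'=s)=\sum_{e:s_e=s}z_e$ for every $s$. Its *drift* is $d(z)=\sum_ez_e\mathbb E_e\Delta$. It is *balanced* if $d(z)=0$. The deterministic problem is

$$f^*=\min\Big\{\sum_ec_ez_e:\ z\text{ is a balanced circulation},\ \sum_e\tau_ez_e=1\Big\}.\tag{3}$$

This program is feasible and bounded below. Let $\mathcal M^+$ be the union of the supports of its optimal solutions. By strict complementarity [16], there are $\gamma\in\mathbb R^r$ and $h:\mathcal S\to\mathbb R$ for which the reduced costs

$$\rho_e=c_e-f^*\tau_e+\mathbb E_e\{\gamma\cdot\Delta+h(S')\}-h(s_e)$$

vanish on $\mathcal M^+$ and are positive elsewhere. Up to any stopping time with finitely many moves in expectation,

$$\mathbb E\sum\rho_e=\mathbb E\big\{\text{cost}-f^*\cdot\text{slots}+\gamma\cdot(q_{\rm end}-q_{\rm start})+h(S_{\rm end})-h(S_{\rm start})\big\}.\tag{4}$$

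Under slackness and $M>2\max|f|/\eta$, the set $\mathcal M^+$ contains no drop. Indeed, an optimal solution drops only if its real moves have positive drift in some queue. Mixing those moves with the distribution in (1), with small weight $\epsilon$, would save at least $M\epsilon\eta$ and cost at most $2\epsilon\max|f|$.

### B. The Index

A nonempty set $C$ of moves is a *block* if its moves never leave $\mathcal S(C)=\{s_e:e\in C\}$ and connect every state of $\mathcal S(C)$ to every other. Every block is the support of a circulation.

Conversely, a circulation $z$ defines a stationary policy that picks moves in proportion to $z_e$, and $z$ gives an invariant measure for that policy. Hence the support of $z$ splits into blocks on disjoint sets of states, namely the recurrent classes. The restriction of $z$ to each of them is a circulation.

We now build a tree of blocks. Each node $C$ carries a subset $C^+\subseteq C$, which is the support of a balanced circulation and may be empty. The root, at level $0$, is $\mathcal M$, and it carries $\mathcal M^+$. Given $C$ and $C^+$, put

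$$W_C=\{d(z):z\text{ is a circulation supported in }C^+\}.$$

Any signed solution of the flow equations on $C^+$ becomes a circulation with the same drift when we add a large balanced circulation. So $W_C$ is a subspace, and it contains the drift of every signed solution.

Let $\Pi_C$ be the projection onto $W_C^\perp$. Each coordinate of $e\mapsto\Pi_C\mathbb E_e\Delta$ is orthogonal to the signed solutions, and so lies in the row space of the flow equations. This gives $H_C:\mathcal S\to W_C^\perp$ such that

$$Y_C(s,q)=\Pi_Cq+H_C(s)\quad\text{satisfies}\quad D_eY_C=0\ \text{ for all }e\in C^+.\tag{5}$$

A move of $C^+$ is *quiet for $C$* if it leaves $Y_C$ unchanged almost surely, and *noisy for $C$* otherwise. Two choices of $H_C$ differ by a function that is harmonic, hence constant, on each block of $C^+$. So this notion does not depend on the choice.

The children of $C$ are the blocks of $C^+$. For a child $C'$, we let $C'^+$ be the union of the supports of all balanced circulations that use only moves of $C'$ that are quiet for $C$. The same set of moves may occur at several levels, and we treat these occurrences as different nodes.

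**Definition.** The *index* $k$ is the largest level of a node, or $\infty$ if there is no largest level. A node $C$ is *self-sufficient* if $C^+=C$ and all its moves are quiet for $C$.

Informally, $W_C$ contains the directions in which $C^+$ can steer the queues. Noise in any other direction must eventually be undone by moves outside $C^+$.

**Theorem 1.** *If some node is self-sufficient, then $k=\infty$. Otherwise $1\le k\le2r$. An exogenous network has $k\in\{1,\infty\}$.*

*Proof:* See Appendix A. ∎

Each level has at most $|\mathcal S|$ nodes, and at most $2r+1$ levels below the root need to be built. So $k$ is found by solving polynomially many linear programs and linear systems.

**Lemma 1.** *(a) Every nonempty $C^+$ contains a real move.*

*(b) Let $C$ have parent $P$. There is a function $X_C(s,q)=v\cdot q+g(s)$ with $|X_C|\lesssim1+\|Y_C\|$ such that $D_eX_C=0$ on $C^+$, and $D_eX_C\ge1$ for every $e\in C\setminus C^+$ that is quiet for $P$.*

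*Proof:* (a) The reduced costs of a fill and a drop at the same queue add up to $M$. So $\mathcal M^+$ does not contain both, and its auxiliary moves support no nonzero balanced circulation.

(b) Apply strict complementarity to the homogeneous system that defines $C^+$, and scale the dual solution. This gives $v$ and $g$ with the stated values of $D_eX_C$. Summing against circulations on $C^+$ shows that $v\perp W_C$, which gives the bound on $|X_C|$. ∎

## V. The Optimal Tradeoff under Controlled Markov Dynamics

**Theorem 2.** *Consider a network as in Section III, with index $k$.*

*(a) If $k<\infty$, then $b^*(V)=\Theta(V^{1/k})$.*

*(b) If $k<\infty$ and slackness holds, then for large $V$,*

$$V^{1/\kappa}\lesssim Q^*(V)\lesssim V^{1/k},\qquad\kappa=2(3/2)^{k-1}-1.$$

*If the network is also deterministic, then $Q^*(V)=\Theta(V^{1/k})$.*

*(c) If $k=\infty$, then $b^*(V)=O(\log V)$. Under slackness, also $Q^*(V)=O(\log V)$.*

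For $k=1,2,3$ we have $\kappa=1,2,7/2$. Under slackness, the $[O(1/V),O(V)]$ tradeoff is therefore unimprovable exactly when $k=1$. Also, by Theorem 1, every such network with one queue has $Q^*(V)=\Theta(V)$, $\Theta(\sqrt V)$ or $O(\log V)$.

**Theorem 3.** *Let $0<\alpha<\infty$. There is a network as in Section III, with slackness, for which $Q^*(V)=\Theta(V^{1/\alpha})$ if and only if*

$$\alpha\in\{1,2\}\cup[3,7/2]\cup[4,\infty).$$

*Moreover, every finite index $k$ occurs with $\lceil k/2\rceil$ queues, so the bound in Theorem 1 is sharp.*

The "only if" part follows from Theorem 2, which forces $k<\infty$ and $k\le\alpha\le\kappa$. The rest is proved in Section VI.

*Proof (Theorem 2):*

### Part A: Proof of the Upper Bounds

Our policy steers a virtual position $y$ by choosing moves. It performs the real moves in the network and only records the auxiliary ones. It is built from two operations.

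To *travel* in a block, we pick uniformly among the block's real moves at the current state until a target set is reached. The length of a trip has a bounded second moment.

To *run* a circulation $\zeta$ of total mass one whose support is a block, we use its stationary policy, starting in that block. By the Poisson equation for a finite irreducible chain, the displacement after $n$ moves is

$$n\,d(\zeta)+(\text{a zero-mean martingale with bounded increments})+O(1).\tag{6}$$

Similarly, the expected number of real moves is $n\sum_e\tau_e\zeta_e+O(1)$.

First let $k<\infty$. By Lemma 1(a), there is a branch $C_0,\dots,C_k$ of the tree whose last node contains a real move.

**Lemma 2.** *For $0\le j\le k$ and all large $R$ there is a procedure, called a $(j,R)$-frame, that can start anywhere in $\mathcal S(C_j)$, uses only moves of $C_j$, has finite expected length, and satisfies:*

1. *The position stays within distance $R$ of its starting value.*
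2. *The expected number of moves outside $C_j^+$ is $\lesssim R$. If $j<k$, all these moves are real.*
3. *The expected number of real moves is $\gtrsim R^{k-j+1}$.*

*Proof:* For $j=k$, run a circulation with support $C_k$ for $\lfloor R/B\rfloor$ moves.

For $j<k$, write $C=C_j$ and use downward induction. Represent each vector of a basis of $W_C$, and its negative, by a circulation on $C^+$. Split these circulations into blocks and normalize them. This gives finitely many $\zeta_i$ such that every $w\in W_C$ can be written as

$$-w=\sum_in_i\,d(\zeta_i),\qquad n_i\ge0,\quad\sum_in_i\le\Lambda\|w\|,\tag{7}$$

with a constant $\Lambda$. Put $\nu=1/(8+8B\Lambda)$. A *round* has two steps:

- Travel in $C$ to $\mathcal S(C_{j+1})$ and execute a $(j+1,\nu R)$-frame. Let $w$ be the projection of that subframe's displacement onto $W_C$.
- Choose $n_i$ as in (7). For each $i$, travel in $C$ to the support of $\zeta_i$ and run it for $\lfloor n_i\rfloor$ moves.

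The frame consists of $\lfloor\epsilon R\rfloor$ rounds, for a small constant $\epsilon$. It stops at once if its distance from the start exceeds $R-B$. Property 1 follows. Property 2 holds because only travel uses moves outside $C^+$.

For property 3, first ignore the stopping rule of this frame. We claim that, given the past, the displacement of a round has mean $O(1)$ and second moment $O(R)$.

During the subframe, $Y_C$ is a martingale by (5). It changes only on moves that are noisy for $C$. These lie outside $C_{j+1}^+$, so their expected number is $O(R)$ by property 2. Hence the subframe's displacement orthogonal to $W_C$ has mean $O(1)$ and second moment $O(R)$. By (6) and (7), the second step cancels $w$ up to an error with the same bounds. Travel contributes $O(1)$ to both moments. This proves the claim.

By Doob's inequality, for small $\epsilon$, all rounds end within $R/8$ of the start except with probability $O(\epsilon)$. By Markov's inequality, the total travel length is at most $R/(8B)$ except with probability $O(\epsilon)$. Within a round, the moves other than travel displace the position by at most $R/8$. So we can fix $\epsilon$ such that, with probability at least $1/2$, the distance never exceeds $3R/8$.

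Now consider the event that the distance has not exceeded $3R/8$ when the $i$th subframe begins. It is determined before that subframe and has probability at least $1/2$. On this event the stopping rule cannot interrupt the subframe. Each round therefore contributes $\gtrsim R^{k-j}$ real moves in expectation. ∎

Next let $k=\infty$, and let $C$ be self-sufficient. Then $C\subseteq\mathcal M^+$. Add a balanced circulation with support $C$ to each circulation representing a basis vector of $W_C$ or its negative, and normalize. If $W_C=\{0\}$, use the balanced circulation alone. We obtain circulations $\zeta_i$ with support $C$ such that

$$\min_iu\cdot d(\zeta_i)\le-c\|u\|\qquad\text{for all }u\in W_C.$$

We operate in periods of $\ell$ moves. In each period we run the $\zeta_i$ that minimizes $u\cdot d(\zeta_i)$, where $u$ is the projection onto $W_C$ of the displacement so far. This is a Max-Weight rule. The displacement orthogonal to $W_C$ stays bounded because $Y_C$ is constant.

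For a large fixed $\ell$, each period has at least one real move in expectation, and by (6) the next value $u'$ satisfies

$$\mathbb E\|u'\|^2\le\|u\|^2-4\|u\|+\ell^2B^2.$$

Thus $\mathbb E\|u'\|\le\|u\|-1$ outside a bounded set. The increments are bounded, so expanding the exponential as in [17] gives $\mathbb Ee^{\lambda\|u'\|}\le e^{\lambda\|u\|}+K$ for a small $\lambda>0$.

Stop after $\lceil e^{\lambda R/4}\rceil$ periods, or earlier if a period ends with $\|u\|>R/2$. By optional stopping, the early stop has probability $O(e^{-\lambda R/4})$. For large $R$, this frame stays within distance $R$, uses only $\mathcal M^+$, and lasts $\gtrsim e^{cR}$ slots in expectation.

We now join frames into i.i.d. *cycles*. Let $b$ be a large integer, $y^\circ=\lfloor b/2\rfloor\mathbf 1$ and $R=\lfloor b/2\rfloor-\delta$. Fix a state $s^\circ$, chosen in $\mathcal S(C)$ when $k=\infty$. A cycle starts at $(s^\circ,y^\circ)$ and executes a $(0,R)$-frame, or the frame just built when $k=\infty$. It then makes a *restart*, which returns to $(s^\circ,y^\circ)$. The policy begins with $y=y^\circ$ and one restart.

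The restarts below use $O(b)$ moves in expectation. So the expected sum of reduced costs in a cycle is $O(b)$. By (4) and the renewal-reward theorem, the virtual average cost exceeds $f^*$ by

$$O(b^{-k})\ \text{ if }k<\infty,\qquad O(be^{-cb})\ \text{ if }k=\infty.\tag{8}$$

*Finite buffers.* To restart, restore $y^\circ$ with auxiliary moves. Then travel to $s^\circ$, restoring $y^\circ$ after each move. In this way $\delta\le y_j\le b$ at all times.

Let $L_j$ count actual losses and $G_j$ virtual drops. We show by induction that

$$q_j+L_j\le y_j+G_j,\qquad L_j\le G_j.$$

Auxiliary moves preserve both inequalities. A real move first replaces $q_j$ by $\max(q_j+\Delta_j,A_j)$. This preserves them because the new $y_j$ is at least $\delta\ge A_j$. An overflow then preserves $q_j+L_j$ and leaves $q_j=b\ge y_j$, so $L_j\le G_j$ still holds. Hence the actual cost is at most the virtual cost, and (8) gives the upper bounds on $b^*$.

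*Infinite buffers.* Here $b$ is only a parameter, and the frames contain no drops. Mixing (1) with a circulation on all real moves gives a circulation with negative drift in every queue and an irreducible policy. To restart, run this circulation while $y$ follows (2) without a buffer limit. Stop at the first visit to $s^\circ$ with $\|y\|\le K_0$, a large constant, and then fill up to $y^\circ$.

We bound the restart by the return-time drift of [1]. One slot increases $\|y\|^2$ by at most $K+2y\cdot\Delta$. The return time to $s^\circ$ has a finite second moment, and the mean total increment over a return is negative in every queue. So between successive visits,

$$\mathbb E\|y'\|^2\le\|y\|^2-c\|y\|\qquad\text{if }\|y\|>K_0.$$

By Jensen's inequality, also $\mathbb E\|y'\|\le\|y\|-c/2$. Summing these two inequalities shows that the restart has expected length $O(b)$, and that the expected sum of $\|y\|$ over it is $O(b^2)$.

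Throughout the cycle, $y$ follows the queue recursion with some extra fills. Thus $q\preceq y$, and the average backlog is $O(b)$. With (8), this gives the upper bounds on $Q^*$.

### Part B: Proof of the Lower Bounds

The main tool is a Lyapunov function with one radius for each level of the tree.

**Lemma 3.** *Let $k<\infty$ and $R_1\ge\dots\ge R_{k+1}\ge1$. Put*

$$U_j=\prod_{i=j+1}^{k+1}R_i,\qquad\mathcal E(q)=\sum_{i=1}^{k+1}\Big(1+\frac{U_i}{R_i}\Big)\big[\|q\|>R_i\big].$$

*There is a bounded function $\Phi$ such that, for all $e$ and $q$,*

$$1+D_e\Phi(q)\lesssim\mathcal E(q)+U_1[e\notin\mathcal M^+].\tag{9}$$

*The implied constant does not depend on the radii.*

*Proof:* See Appendix B. ∎

Note that $[e\notin\mathcal M^+]\lesssim\rho_e$. For buffer size $b$, take every radius equal to $\sqrt r(b+\delta)$. Then $\mathcal E$ vanishes at all reachable positions. Sum (9) over the moves of the first $T$ slots, apply (4), and let $T\to\infty$. Every policy has average cost at least $f^*+c(b+\delta)^{-k}$. This proves (a).

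**Lemma 4.** *Let $b=\infty$. Suppose that for every large $\beta$ there is a bounded $\Phi$ such that, at all reachable positions and uniformly in $\beta$,*

$$1+D_e\Phi(q)\lesssim\|q\|/\beta+\beta^\alpha\rho_e.\tag{10}$$

*Then $Q^*(V)\gtrsim V^{1/\alpha}$ for large $V$.*

*Proof:* Consider a policy with average backlog $Q<\infty$. Slot $t$ contains a bounded number of moves, all made within distance $O(1)$ of $q(t)$. Summing (10) gives

$$T-2\sup|\Phi|\lesssim\frac1\beta\sum_{t<T}\big(1+\mathbb E\|q(t)\|\big)+\beta^\alpha\,\mathbb E\sum\rho_e.$$

Take $\beta$ to be a large constant multiple of $1+Q$. For large $T$, the first term on the right then accounts for at most $T/2$. Let $T\to\infty$ along times with $\mathbb E\|q(T)\|\le Q+1$. By (4), the average cost is at least $f^*+c(1+Q)^{-\alpha}$. ∎

In Lemma 3, choose $R_{k+1}=\beta$ and then $R_j=\sqrt{\beta U_j}$ for $j=k,\dots,1$. These radii are ordered as required. Since $1+U_i/R_i\le2R_i/\beta$, we have $\mathcal E(q)\lesssim\|q\|/\beta$. Writing $U_j=\beta^{u_j}$, we get

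$$u_k=1,\qquad u_{j-1}=(3u_j+1)/2.$$

Hence $u_1=\kappa$, and Lemma 4 gives $Q^*(V)\gtrsim V^{1/\kappa}$.

Finally, let the network be deterministic, so that no move is noisy. Call a move *low* if it is made at a position with $\|q\|\le\beta$. We claim that a path of moves in a node $C$ of level $j\ge1$ contains $\lesssim\beta^{k-j+1}$ low moves.

Trim the path so that its first and last moves are low. The function $X_C$ never decreases along it and changes by $O(\beta)$ in total. So the path has $O(\beta)$ moves outside $C^+$. They cut it into $O(\beta)$ pieces, each inside one child. The claim follows by downward induction.

Let $\Phi_0(s,q)$ be the largest number of low moves on a path in $\mathcal M^+$ starting at $(s,q)$. Then

$$0\le\Phi_0\lesssim\beta^k,\qquad1+D_e\Phi_0\le\big[\|q\|>\beta\big]\quad\text{for }e\in\mathcal M^+.\tag{11}$$

So (10) holds with $\alpha=k$. This completes the proof of Theorem 2. ∎

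## VI. Networks with a Prescribed Exponent

This section completes the proof of Theorem 3.

### A. Integer Exponents

A *star* with $m$ queues has a hub state and modes $(j,+),(j,-)$ for $j=1,\dots,m$. We specify each action by its increment. Each $\Delta_j$ is either a constant in $\{-1,0,1\}$ or a fair random sign, and is realized by $\mu_j=1-\mathbb E\Delta_j$ and $A_j=\mu_j+\Delta_j$. The actions are:

- *Work* in mode $(j,\pm)$: stay there, with $\Delta=\pm\mathbf 1_j$.
- *Leave* a mode: go to the hub, with $\Delta=0$.
- *Enter* $(j,\pm)$ from the hub: $\Delta=\xi\mathbf 1_{j-1}$ if $j\ge2$, and $\Delta=0$ if $j=1$. Here $\xi$ is specified below.

Every action costs $\sum_j\mu_j$. Entering or leaving $(1,\pm)$ is *charged* one extra unit. The work moves in the modes $(j,-)$ give slackness.

Take $M>1$, $\gamma=\mathbf 1$ and $h=0$, with the value $m$ for $f^*$. The reduced cost is $1$ for charged moves and fills, $M-1$ for drops, and $0$ otherwise. The uncharged real moves support a circulation, and work moves can cancel its drift. So $f^*=m$, and $\mathcal M^+$ is the set of uncharged real moves.

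Let $\mathcal D_i$ consist of the enter, work and leave moves of the modes with $j>i$. The nodes at level $1$ are the two work loops of queue $1$ and, if it is nonempty, $\mathcal D_1$. A node consisting of one work loop has no children.

In the *deterministic star*, $\xi=1$. Within $\mathcal D_i$, entering $(i+1,\pm)$ raises queue $i$, and nothing lowers it. So $\mathcal D_i^+$ consists of $\mathcal D_{i+1}$ and the two work loops of queue $i+1$. The index is $m$, and Theorem 2(b) gives $Q^*(V)=\Theta(V^{1/m})$.

In the *noisy star*, $\xi$ is a fair sign. We may also add a hub action *wait*, which stays at the hub and adds a fair sign to queue $m$. If present, it belongs to every $\mathcal D_i$.

By induction, a nonempty $\mathcal D_i$ first appears at level $2i-1$. There $\mathcal D_i^+=\mathcal D_i$, $W=\operatorname{span}(\mathbf 1_{i+1},\dots,\mathbf 1_m)$ and $H=0$, so the noisy moves are those that change queue $i$. The set appears again at level $2i$, where these moves are removed. For $i<m$ this leaves $\mathcal D_{i+1}$ and the work loops of queue $i+1$, all quiet. For $i=m$ it leaves nothing. The index is therefore $2m$ with the wait action and $2m-1$ without it.

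### B. The Remaining Exponents

Fix an integer $m\ge2$ and $\theta\in(0,1]$. We construct a network with exponent

$$\alpha=m+1+\frac{\theta(m-1)}{3-\theta}.\tag{12}$$

For $m=2$ these values fill $(3,7/2]$. For $m\ge3$ they include $(m+1,m+2]$. With the integers, this covers the set in Theorem 3. We will use the following form of (12):

$$\text{if }N=n^{(\alpha+1)/3},\quad\text{then}\quad n^{m+1}(N/n)^\theta=n^\alpha.\tag{13}$$

Start with the deterministic star on $m$ *inner* queues, whose backlog we call $p$. Add two *outer* queues, with backlog $w$, whose service is free. Make three changes:

- The formerly charged moves lose their charge. Each instead adds one packet to both outer queues. We call these moves *signals*.
- A new action *shake* stays at the hub and has inner increment $0$. It replaces each $w_i$ by $\max(w_i+\xi_i,0)$, through one arrival or one unit of service. The $\xi_i$ are fair signs with $\mathbb E\xi_1\xi_2=-\cos\omega$, where $\omega=\pi/(2-\theta)$.
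- A new *flush mode* can be entered from the hub and left to the hub, each with increment $0$ and a charge of one unit. Working there serves one packet from each outer queue and has inner increment $\mathbf 1_1$.

The network is communicating. Weight $1$ on flush work and weight $2$ on work in each mode $(j,-)$ give slackness after normalization. With $\gamma=(1,\dots,1,0,0)$ and $h=0$, we again find $f^*=m$. Apart from drops, the reduced cost is $1$ for charged moves and inner fills, and $0$ otherwise. Identity (4) holds with these reduced costs.

The idea is that shaking may bring the outer queues back down without a charge. It may also send them on a long excursion, which an average backlog constraint tolerates if it is rare. The correlation of the signs sets how rare it is.

**Lemma 5.** *There are functions $h_+,h_-$ of the reachable values of $w$ such that, for large $\|w\|$:*

1. *$h_\pm(w)\asymp\|w\|^\theta$, and a shake or signal changes $h_\pm$ by $O(\|w\|^{\theta-1})$.*
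2. *A shake does not increase $h_+$ in mean and does not decrease $h_-$ in mean.*
3. *A signal does not decrease $h_-$.*

*Proof:* See Appendix C. ∎

**Upper bound.** Let $n$ be a large integer and take $N$ as in (13), so that $N\ge4n$. We track a virtual inner position $y$ starting at $2\cdot\mathbf 1$. It will never fall below this value, so $p\preceq y$.

Define procedures $P_m,\dots,P_1$, each starting and ending at the hub. Procedure $P_m$ works $n$ slots in $(m,+)$ and then $n$ slots in $(m,-)$. For $j<m$, procedure $P_j$ calls $P_{j+1}$ a total of $n$ times, and then works in $(j,-)$ until $y_j$ is restored. Thus $P_1$ lasts at least $n^m$ slots, keeps $\|y\|=O(n)$, restores $y$, and contains two signals.

A cycle starts at the hub with $w=(2,2)$ and has three steps:

1. Call $P_1$ a total of $n$ times.
2. Shake until $\|w\|\le n$ or $\|w\|\ge N$. In the first case, return to step 1.
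3. Empty the outer queues in the flush mode, and then restore $y_1$ in mode $(1,-)$.

Step 3 leaves $w=(2,2)$. We reach the first cycle by going to the hub and performing step 3. Each cycle costs exactly $2$ more than $f^*$ times its length.

During step 1 we have $\|w\|\le4n$. By optional stopping for $h_+$, each pass through step 2 reaches $N$ with conditional probability $\lesssim(n/N)^\theta$. By (13), the expected cycle length is $\gtrsim n^\alpha$.

Each shake or signal increases $\|w\|^2$ by at least $1$ in mean, and $\|w\|\le N+2$ before step 3. So the expected number of shakes and signals is $O(N^2)$. In particular, the cycle has finite mean length. Steps 2 and 3 contribute $O(N^3)=O(n^{\alpha+1})$ to the expected sum of backlogs, while the backlog in step 1 is $O(n)$.

By the renewal-reward theorem, the average backlog is $O(n)$ and the average cost is $f^*+O(n^{-\alpha})$. Hence $Q^*(V)\lesssim V^{1/\alpha}$.

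**Lower bound.** We verify (10), counting a real move together with its outer fills as a single move. This does not affect the proof of Lemma 4. For large $\beta$, put

$$U=\beta^m,\qquad N=\beta^{(\alpha+1)/3},\qquad J=\beta(N/\beta)^\theta.$$

By (13), $UJ=\beta^\alpha$ and $UJ/N^2=N/\beta$. Also $J/\beta\to\infty$. Define

$$u_0(w)=w_1+w_2+\|w\|^2/\beta^2,\qquad u_1(w)=\lambda\big(\beta^{1-\theta}h_-(w)-L\beta\big).$$

Choose the constant $L$ so that $u_1<0$ when $\|w\|\le4\beta$. Next choose $L'>4$ so that $u_1\ge\lambda\beta$ when $\|w\|\ge L'\beta$. Then choose $\lambda$ so that $u_1>u_0$ when $L'\beta\le\|w\|\le2L'\beta$. Let $u=\max(u_0,u_1)$ for $\|w\|\le2L'\beta$, and $u=u_1$ elsewhere.

At each point, $u$ equals one of $u_0,u_1$ and dominates that function at all neighboring points. It equals $u_1$ only where Lemma 5 applies. So a signal never decreases $u$, and a shake never decreases it in mean.

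For $\|w\|\le3\beta$ we have $u=u_0$ at $w$ and its neighbors. There a signal raises $u$ by at least $2$, and a shake raises its mean by at least

$$\beta^{-2}+\tfrac12[w_1w_2=0].\tag{14}$$

Let $\Phi_0(s,p)$ be the function (11) of the inner star. In the flush mode put $\Phi=\max(\beta-p_1,0)$. In all other states put

$$\Phi=\chi(w/\beta)\,\Phi_0(s,p)+\lambda'UJ\,\sigma\big(u(w)/J\big),\tag{15}$$

where $\lambda'$ is a large constant. Then $0\le\Phi\lesssim\beta^\alpha$ at reachable positions, so (10) holds for moves with positive reduced cost. Four cases remain.

*Uncharged moves of the original star.* These leave $w$ unchanged. By (11), $1+D_e\Phi\le[\|w\|>\beta]+[\|p\|>\beta]$.

*Flush work.* This raises $p_1$ by one, so $1+D_e\Phi\le[p_1>\beta-1]$.

*Signals.* If $\|w\|\le3\beta$, the first term of (15) rises by $O(U)$ and the second falls by at least $2\lambda'U$. So $1+D_e\Phi\le0$ for large $\lambda'$. If $\|w\|>3\beta$, neither term rises, and $1\le\|w\|/\beta$.

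*Shakes.* Let $\|w\|\le3\beta$. Off the axes the step has mean zero. So the first term of (15) rises in mean by $\lesssim U\beta^{-2}+U\beta^{-1}[w_1w_2=0]$. Since $1\le U\beta^{-2}$, (14) gives $1+D_e\Phi\le0$ for large $\lambda'$.

Now let $\|w\|>3\beta$. The first term of (15) stays zero. In the Taylor expansion of the second, the linear part has nonpositive mean. The remainder vanishes unless $u$ exceeds $J$ before or after the step. In that case $\|w\|\gtrsim N$, and $u$ changes by $O(J/N)$. The remainder is then $\lesssim UJ/N^2=N/\beta\lesssim\|w\|/\beta$.

So (10) holds in every case, and $Q^*(V)\gtrsim V^{1/\alpha}$. This proves Theorem 3. ∎

## Appendix A – Proof of Theorem 1

The only child of a self-sufficient node is a self-sufficient copy of it, so such a node gives $k=\infty$. Also $k\ge1$, since $\mathcal M^+$ is nonempty.

Consider a branch $C_0,C_1,\dots$ and write $W_j=W_{C_j}$. These subspaces decrease. If $i<j$ and $W_i=W_j$, then $H_{C_i}$ is a valid choice of $H_{C_j}$. In that case a move of $C_j^+$ is quiet for $C_j$ exactly when it is quiet for $C_i$.

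**Claim.** *If $W_{j+2}=W_j$, then $C_{j+2}$ is self-sufficient. If $W_1=\mathbb R^r$, then $C_1$ is self-sufficient.*

*Proof:* In the first case $W_j=W_{j+1}=W_{j+2}$. The moves of $C_{j+2}\subseteq C_{j+1}^+$ are quiet for $C_j$, hence for $C_{j+1}$. Take a circulation $z$ with support $C_{j+2}$. Its drift lies in $W_{j+1}=W_{j+2}$, so some circulation $z'$ on $C_{j+2}^+$ has the opposite drift. Then $z+z'$ is balanced, which shows $C_{j+2}^+=C_{j+2}$. These moves are quiet for $C_{j+2}$ by the observation above.

In the second case $W_0=W_1=\mathbb R^r$, so no move is noisy for $C_0$ or $C_1$. The same cancellation gives $C_1^+=C_1$. ∎

Suppose that no node is self-sufficient. By the claim, $\dim W_{2i+1}\le r-1-i$ along every branch. So there is no node at level $2r+1$.

Now let the network be exogenous. Its state chain is irreducible, and the real moves of any circulation have state marginal proportional to the stationary law. A circulation with any real move therefore has one at every state. In particular, $\mathcal M^+$ is a single block $C$.

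A real move of $C$ at state $s$ is noisy for the root exactly when $H_{\mathcal M}(S')$ is not almost surely constant. This depends only on $s$. If no state has noisy moves, then $C$ is self-sufficient. Otherwise $C^+$ has no real move at some state, and so has none at all. By Lemma 1(a) it is empty, and $k=1$. ∎

## Appendix B – Proof of Lemma 3

We work from the leaves to the root. For each node $C$ of level $j\ge1$, with parent $P$, we construct a function $\Phi_C$ on $\mathcal S(C)\times\mathbb R^r$. It satisfies $0\le\Phi_C\lesssim U_j$, vanishes for $\|q\|>KR_j$, and for $e\in C$ obeys

$$1+D_e\Phi_C\lesssim\mathcal E+U_{j+1}\,[e\text{ is noisy for }P]\,\big[\|Y_P\|\le KR_{j+1}\big].\tag{16}$$

Fix a node $C$ of level $j\ge0$ whose children have been treated. Write $R=R_{j+1}$, $U=U_{j+1}$ and $Y=Y_C$. We will often use

$$(1+U/R)\big[\|q\|>R\big]\le\mathcal E(q).\tag{17}$$

The functions $Y_C$, $Y_P$ and $X_C$ have bounded increments and are $O(1+\|q\|)$. In each step below, $L$ and then $\lambda$ are chosen large in terms of the constants already fixed.

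**Step 1: Noisy moves of the children.** We construct $F_1$ with $0\le F_1\lesssim UR$ and

$$1+D_eF_1\lesssim\mathcal E+U\,[e\notin C^+]\,\big[\|Y\|\le KR\big],\qquad e\in C.\tag{18}$$

Let $\Psi$ equal $\Phi_{C'}$ on the states of each child $C'$, and $0$ on the other states. Then $0\le\Psi\lesssim U$, and $\Psi$ vanishes for $\|q\|>KR$. By (17), $\Psi$ satisfies (18) for $e\notin C^+$. If $C$ has no children, take $F_1=\Psi=0$.

Otherwise put $R'=R_{j+2}$. For $e\in C^+$, the induction hypothesis gives

$$1+D_e\Psi\lesssim\mathcal E+(U/R')\,[e\text{ is noisy for }C]\,\big[\|Y\|\le KR'\big].\tag{19}$$

With $a=LR$ and $a'=LR'\le a$, define

$$\Gamma(y)=\lambda U\Big(3a-\sqrt{a'^2+\|y\|^2}\Big)\chi(y/a).$$

This function is nonnegative and vanishes for $\|y\|>2a$. Its size is $O(UR)$, its gradient is $O(U)$, and its Hessian is $O(U/R)$. It is concave on $\|y\|\le a$. On $\|y\|\le a'$, all eigenvalues of its Hessian are at most $-\lambda U/(3a')$.

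For $e\in C^+$, the linear term in the Taylor expansion of $D_e\Gamma(Y)$ vanishes by (5). If $\|q\|\le R$, the step stays in the region of concavity, so $D_e\Gamma(Y)\le0$. If $\|q\|>R$, then $D_e\Gamma(Y)\lesssim U/R\le\mathcal E$.

When the last term of (19) is present, the step stays in $\|y\|\le a'$ and has variance bounded below. Then $D_e\Gamma(Y)\le-c\lambda U/a'$, which cancels that term for large $\lambda$.

For $e\notin C^+$, the gradient bound gives $D_e\Gamma(Y)\lesssim U[\|Y\|\le KR]$, with a larger $K$. So $F_1=\Psi+\Gamma(Y)$ satisfies (18).

At the root, (18) gives (9) with $\Phi=F_1$. For the other nodes we continue.

**Step 2: Quiet moves outside $C^+$.** With new choices of $a=LR$ and $\lambda$, put

$$F_2=F_1+\lambda Ua\,\sigma(X_C/a).$$

Let $e\in C$ be quiet for $P$. By Lemma 1(b), $D_eX_C\ge0$, so the linear Taylor term of the added function is nonpositive. The remainder is $O(U/R)$, and for large $L$ it vanishes when $\|q\|\le R$. By (17) it is $\lesssim\mathcal E$.

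If also $e\notin C^+$ and $\|Y\|\le KR$, then $D_eX_C\ge1$, and $|X_C|\le a$ for large $L$. The linear term is then at most $-\lambda U$, which cancels the last term of (18).

For any move, the added function changes by $O(U)$. Hence $0\le F_2\lesssim UR=U_j$ and

$$1+D_eF_2\lesssim\mathcal E+U\,[e\text{ is noisy for }P],\qquad e\in C.\tag{20}$$

**Step 3: Localization.** Put

$$\psi=\chi\Big(\frac{Y_P}{LR}\Big)\,\chi\Big(\frac q{LR_j}\Big),\qquad\Phi_C=\psi F_2.$$

Using primes for values after the move, we have

$$1+D_e\Phi_C=\psi\,(1+D_eF_2)+(1-\psi)+\mathbb E_e\{F_2'\,(\psi'-\psi)\}.$$

The first term satisfies the bound in (16), by (20) and the first factor of $\psi$. For large $L$ we have $\psi=1$ when $\|q\|\le R$, so the second term is at most $\mathcal E$.

For the third term, consider the two factors of $\psi$ separately. The first changes only if $e$ is noisy for $P$ and $\|Y_P\|\le KR$, and then by $O(1/R)$. Since $F_2\lesssim UR$, its contribution is $O(U)$ on that event. The second changes by $O(1/R_j)$, and only if $\|q\|>R_j$. Its contribution is $\lesssim(U_j/R_j)[\|q\|>R_j]\le\mathcal E$.

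This proves (16). The size and support bounds for $\Phi_C$ hold by construction. The tree is finite, so all constants depend only on the network. ∎

## Appendix C – Proof of Lemma 5

If $\theta=1$, the two signs are equal and $w_1=w_2$ at all times. We take $h_\pm=w_1$.

Let $\theta<1$, so that $\pi/2<\omega<\pi$. Map the quadrant onto a wedge in the complex plane by

$$Z=w_1e^{i\omega/2}+w_2e^{-i\omega/2}.$$

Off the axes, a shake changes $Z$ by a step of mean zero. Its real and imaginary parts are uncorrelated, and both have variance $\sin^2\omega$. On the axis $w_2=0$ the mean step is $\frac12e^{-i\omega/2}$. The other axis is symmetric.

For $a>0$, the function $\operatorname{Re}Z^a$ is harmonic. On the axis $w_2=0$, its derivative in the direction $e^{-i\omega/2}$ is

$$a|Z|^{a-1}\cos\big((2-a)\omega/2\big).$$

This is zero for $a=\theta$ and negative for $a=\theta/2$. Put

$$h_0=\operatorname{Re}Z^\theta,\qquad g=\operatorname{Re}Z^{\theta/2}-\epsilon|Z|^{\theta/2},$$

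with $\epsilon>0$ so small that the same derivative of $g$ is still negative. The Laplacian of $g$ is $-\epsilon(\theta/2)^2|Z|^{\theta/2-2}$. For large $|Z|$, Taylor's theorem gives the following mean changes under a shake:

| | $h_0$ | $g$ |
|---|---|---|
| Off the axes | $O(\lvert Z\rvert^{\theta-3})$ | at most $-c\lvert Z\rvert^{\theta/2-2}$ |
| On an axis | $O(\lvert Z\rvert^{\theta-2})$ | at most $-c\lvert Z\rvert^{\theta/2-1}$ |

In both rows the change of $g$ dominates. So $h_\pm=h_0\pm g$ have property 2.

Since $|\arg Z|\le\omega/2<\pi/2$, we have $h_0\asymp\|w\|^\theta$. The function $g$ and its gradient are of lower order, which gives property 1.

A signal moves $Z$ in the positive real direction. In that direction the derivative of $h_0$ is

$$\theta|Z|^{\theta-1}\cos\big((1-\theta)\arg Z\big)\gtrsim|Z|^{\theta-1}.$$

This dominates the derivative of $g$ and gives property 3. ∎
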